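# How Linear Recurrences Learn a Delay: Approximation and Dynamics Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A real diagonal linear recurrence represents its memory kernel as a sum of exponentials. Such a sum reproduces a delay of $T$ steps only in a limit where its weights diverge. We determine how fast gradient flow can approach this limit, and we give initializations from which it does so. In the *approximation* analysis, we find the sharp trade-off between error and weight size for $H$ channels and any target of finite memory. In the *dynamics* analysis, we prove that every trajectory whose loss tends to zero obeys a power law $\Theta(t^{-\alpha})$. The exponent belongs to an explicit list of $H-T$ rational numbers, and every number in the list occurs. For positive decays and a trained readout, the list is $1-T/n$ with $n=T+1,\dots,H$. When both input and output weights are trained, we also obtain the leading constant, which is determined by a Chebyshev polynomial.

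## 1 Introduction

Diagonal linear recurrences are the basic component of state space models such as S4D and Mamba (Gu et al., 2022; Gu and Dao, 2023). A standard test of their memory is the **delay task**: output the input seen $T$ steps earlier.

The expressive side of this task has been studied closely. Few channels cannot resolve a long delay (François et al., 2025), and real decays require parameters exponential in $T$ (Ran-Milo et al., 2024). On the training side, long memory is known to cause plateaus (Li et al., 2022) and sensitivity to the parameters (Zucchet and Orvieto, 2024). These results identify obstacles, but they do not say whether training eventually succeeds, or at what rate. To our knowledge, this has remained open even for $T=1$. The difficulty is that the loss has no minimizer, so there is no point around which to linearize.

Our approach comes from the study of induction heads by Wang, Yu, E and Wu (2024). They view attention heads with linear positional biases as exponentials, whose signed sums approximate the kernel $\mathbb I\{\cdot=T\}$. For one head whose target sits at its shortest lag, they separate a fast variable from a slow one and obtain the rate $O(1/t)$. We extend this separation of time scales to many interacting exponentials. The first objective is to measure how far the parameters must travel:

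> *(Approximation). Determine how large the weights of $H$ exponentials must be to reproduce a delay to a given accuracy.*

The second is to describe the journey:

> *(Dynamics). Determine when gradient flow learns the delay, and find all possible rates.*

We obtain the following results, for any filter of finite memory unless stated otherwise.

- **Approximation analysis: the price of accuracy.** Exactly $T+1$ channels are needed to approach zero error. With $H$ positive decays and weights of norm $A$, the best error is $\Theta(A^{-(H-T)/T})$. Allowing negative decays replaces $H$ by $H+1$ in this rate.

- **Dynamics analysis: a finite list of power laws.** The loss converges to zero once it passes a threshold. For the delay task the threshold is independent of $H$, and wide randomly initialized models reach it. We classify the rates of *all* trajectories with vanishing loss and realize each rate. For the standard parameterization we compute the leading constant.

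Appendix A compares these results with earlier work.

## 2 Preliminaries

**Notations.** We write $g_j$ for the coefficient of $z^j$ in a power series $g$, with $g_j=0$ for $j<0$. Let $\mathbb H$ be the space of real power series with square-summable coefficients, with $\langle g,\tilde g\rangle=\sum_jg_j\tilde g_j$. We write $a\asymp b$ for $a=\Theta(b)$, and $a\sim b$ for $a/b\to1$. The Chebyshev polynomial $\mathsf C_N$ is defined by $\mathsf C_N(\cos\phi)=\cos N\phi$.

**Diagonal recurrence.** The inputs $(X_i)_{i\in\mathbb Z}$ are independent, with mean $0$ and variance $1$. A recurrence with $H$ channels computes
$$S_{i,h}=\lambda_hS_{i-1,h}+b_hX_i,\qquad Y_i=\sum_{h=1}^Hc_hS_{i,h}=\sum_{j\ge0}f_jX_{i-j}.$$
With $a_h=b_hc_h$, its kernel is
$$f(z)=\sum_{h=1}^H\frac{a_h}{1-\lambda_hz},\qquad f_j=\sum_ha_h\lambda_h^j .$$

**Decays.** We treat two ranges $\Lambda$ for the decays, indexed by $\nu$. *Positive* decays ($\nu=0$) lie in $(0,1)$. *Signed* decays ($\nu=1$) lie in $(-1,1)$.

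## 3 Formulation and Approximation of Delays

**Formulation.** The target $f^\star$ is a real polynomial of degree exactly $T\ge1$. The delay task is $f^\star=z^T$. The population square loss is
$$\mathcal L=\tfrac12\,\mathbb E\Big(Y_i-\sum_jf_j^\star X_{i-j}\Big)^2=\tfrac12\delta^2,\qquad\text{where } r=f-f^\star,\quad\delta=\|r\| .$$
Since $f$ is bounded as $z\to\infty$ and $f^\star$ is not, the loss is always positive.

**Theorem 3.1 (error versus weight size).** If $H\le T$, then $\inf\mathcal L>0$. If $H\ge T+1$, then as $A\to\infty$,
$$\inf\big\{\delta:\ \|a\|_2\le A,\ \lambda\in\Lambda^H\big\}=\Theta\big(A^{-(H+\nu-T)/T}\big).$$

The proof is in Appendix B. The construction explains the two terms $H$ and $\nu$.

- **The role of width.** Decays of size $\sigma$ need weights of size $\sigma^{-T}$ to reach lag $T$. Using $H$ distinct decays, we can match the first $H$ coefficients, which leaves an error of order $\sigma^{H-T}$.
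- **The role of signs.** Call distinct reals $x_1,\dots,x_m$ *centered* if $z^T$ has coefficient zero in $\prod_h(z-x_h)$. Centered decays cancel one more term. Positive decays are never centered.

## 4 The Power Laws of Gradient Flow in Learning Delays

### 4.1 Setups

From now on $H\ge T+1$.

**Weights.** Let $a_h=w_{h,1}\cdots w_{h,k}$ for a fixed $k\ge1$. The case $k=1$ fixes the input weights. The case $k=2$ is the standard parameterization $a_h=c_hb_h$. *Zero readout* means $w_{h,1}=0$ and $w_{h,i}=1$ for $i\ge2$.

**Decays.** Let $\lambda_h=e^{-\sqrt\eta\,p_h}$ if $\nu=0$, and $\lambda_h=\sqrt\eta\,p_h$ if $\nu=1$. Here $\eta>0$ acts as the relative learning rate of the decays.

**Gradient flow.** The parameters $\theta=(w,p)$ follow $\dot\theta=-\nabla\mathcal L(\theta)$.

**Lemma 4.1 (stability).** The flow exists for all $t\ge0$, and the decays remain in $\Lambda$.

### 4.2 Convergence to Zero Loss

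**Theorem 4.2 (convergence).**

1. There is $\ell_\star>0$, independent of $\eta$, such that $\mathcal L(t)\to0$ whenever the loss reaches $\ell_\star$. For $f^\star=z^T$ one may take $\ell_\star=1/(8(T+1)^2)$, for every $H$.
2. *(Wide models.)* Let $f^\star=z^T$, $\eta\le1$ and $H\ge(3T+3)^{6T+12}$. Start from zero readout and independent uniform decays in $\Lambda$. Then $\mathcal L(t)\to0$ with probability at least $1-(T+1)e^{-H/(256(T+1)^3)}$.
3. *(Any width.)* Let $x\in\Lambda^H$ have at least $T+1$ distinct entries. Start from zero readout and $\lambda(0)=\sigma x$. If $\sigma$ is small enough and $\eta\le\eta_0(\sigma)$ for a suitable $\eta_0(\sigma)>0$, then $\mathcal L(t)\to0$.

**Remark (a condition on the start is necessary).** For $f^\star=z^T$, put every decay at $\lambda=\sqrt{T/(T+1)}$ and take positive weights summing to $\lambda^T(1-\lambda^2)$. Then $r\ge0$ on $(0,1)$ and $r(\lambda)=0$. By convexity in $f$, any nearby $(a',\lambda')$ has loss at least $\mathcal L+\sum_ha_h'r(\lambda_h')\ge\mathcal L$. So every width has suboptimal local minima.

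### 4.3 Classification of the Rates

**Theorem 4.3 (all possible rates).** Consider any trajectory with $\mathcal L(t)\to0$. There is an integer $n\in\{T+1,\dots,H\}$ such that, with $N=n+\nu$,
$$\mathcal L(t)=\Theta(t^{-\alpha}),\qquad\|w(t)\|^2=\Theta(t^{1-\alpha}),\qquad\alpha=\frac{k(N-T)}{k(N-T)+T}.$$

The proof identifies $n$ as the number of distinct rescaled decays that carry weights of the largest order. The extreme exponents are:

| Decays | $k$ | Slowest ($n=T+1$) | Fastest ($n=H$) |
|---|---|---|---|
| positive | 1 | $1/(T+1)$ | $1-T/H$ |
| positive | 2 | $2/(T+2)$ | $1-T/(2H-T)$ |
| signed | 1 | $2/(T+2)$ | $1-T/(H+1)$ |
| signed | 2 | $4/(T+4)$ | $1-T/(2H+2-T)$ |

**The delay enters the exponent.** At the minimal width $H=T+1$ the rate is unique. In the first row, reaching loss $\varepsilon$ then takes time $\Theta(\varepsilon^{-(T+1)})$. No width and no initialization attains the rate $O(1/t)$.

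**Theorem 4.4 (exact law for $k=2$).** In Theorem 4.3, let $k=2$. Then
$$\mathcal L(t)\sim\frac12\left(\frac{(2N-T)\,\rho^N}{2^{N-2}\,T}\;t\right)^{-\frac{2(N-T)}{2N-T}},\qquad\rho^{N-T}=\frac{2^{N-1}N\,(T-1)!}{|f_T^\star|\,|\mathsf C_N^{(T)}(\xi)|}.$$
Here $\xi=-1$ for positive decays, and $\xi$ is a zero of $\mathsf C_N^{(T+1)}$ for signed decays. Along a sequence of times tending to infinity, the rescaled decays $\lambda_h/\delta^{1/(N-T)}$ of $n$ channels converge to the Chebyshev points
$$\rho\big(\cos(j\pi/N)-\xi\big),\qquad j=1,\dots,n.$$

For example, let $f^\star=z$ and $H=2$. Every trajectory with vanishing loss has $\mathcal L\sim\frac12(3t)^{-2/3}$ for positive decays and $\mathcal L\sim\frac12(20t)^{-4/5}$ for signed decays.

To show that no exponent can be removed from the list, we use two training stages.

**Theorem 4.5 (every rate occurs).** Let $x\in\Lambda^H$ take exactly $m\ge T+1$ distinct values, centered if $\nu=1$. Start from zero readout and $\lambda(0)=\sigma x$.

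- **Stage I.** Train only $w$, for a time of at least $\sigma^{-2(m+\nu)}$.
- **Stage II.** Train all parameters, with any fixed $\eta>0$.

If $\sigma$ is small enough, then $\mathcal L(t)\to0$ and Theorem 4.3 holds with $n=m$.

Any $m\ge T+1$ distinct reals can be centered by a translation, since the $T$-th derivative of $\prod_h(z-x_h)$ has a real zero. So every $m$ is available.

**Proof idea.** The gradient in a decay contains the diverging factor $a_h$. The decays are therefore fast variables and the norm of $w$ is slow. We describe the *valley* in which the fast variables have relaxed. There, the decays with large weights sit near critical points of the residual $r$. Because the decays are real, this forces $r$ to be asymptotically a multiple of one monomial $z^N$, and forces a power relation between $\mathcal L$ and $\|w\|$. At small loss, a trajectory can pass from one value of $N$ only to a larger one, so it eventually settles.

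## 5 Conclusion

We found every rate at which gradient flow on a real diagonal recurrence can learn a target of finite memory, with the exact constant in the standard parameterization.

Our results have three limits. When $H>T+1$, we do not determine which $n$ is selected by joint training from a random start. Our convergence guarantees require a very large width, a small learning rate for the decays, or a first stage with frozen decays. Finally, the rates are asymptotic statements about gradient flow with white inputs, and we do not bound the time at which they set in.

---

# Appendix

## A Related Works

**Expressiveness of linear recurrences.** François et al. (2025) study delays longer than the number of channels. Ran-Milo et al. (2024) prove exponential lower bounds on real parameterizations over a finite horizon and deduce obstacles to gradient descent. Bao et al. (2025) trade weight size against depth. Theorem 3.1 instead fixes the delay and the width, and finds the dependence on accuracy.

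**Training of linear recurrences.** Hardt et al. (2018) prove convergence of projected gradient descent in companion form, where a delay is represented by finite parameters. Emami et al. (2021) treat wide dense recurrences in the kernel regime. Li et al. (2022) analyze plateaus of gradient flow on exponential sums. None of these gives the asymptotics of a fixed diagonal model on a delay.

**Flows that escape to infinity.** For feedforward networks, Martinelli et al. (2025) describe merging neurons with diverging output weights. Kranz et al. (2025) prove divergence of the parameters and a nonexplicit convergence threshold, analogous to the first sentence of Theorem 4.2.

Comparing a function with a power of the norm, on the set where its gradient is small, is due to Kurdyka et al. (2000). Grandjean (2007) developed it at infinity, and the normalized margin of Lyu and Li (2020) is related. We use this method in Appendix C.4. It does not by itself identify the exponents, which is the content of Proposition C.2.

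**Comparison with Wang et al. (2024).** We borrow their view of a delay as a signed exponential sum, which builds on Wang and E (2024), and their separation of fast and slow variables. Their positional head corresponds to $H=1$ and $T=0$, with a softmax normalization that our model omits. In that case the weight stays bounded and is the fast variable. For $T\ge1$ the weights diverge and the roles are reversed.

## B Proofs in Section 3

Let $u(z)=z^Tf^\star(1/z)$, so that $u(0)=f_T^\star\ne0$ and $\langle g,f^\star\rangle=(ug)_T$. Let $\bar r=r/\delta$. Computing $\langle g,f\rangle$ in two ways gives, for every $g\in\mathbb H$,
$$\sum_ha_hg(\lambda_h)=(ug)_T+\delta\langle g,\bar r\rangle.\tag{1}$$

**Lemma B.1 (interpolation).** Fix distinct reals $x_1,\dots,x_m$ with $m\ge T+1$. Use the decays $\sigma x_h$ and let $\sigma\to0$. Some weights achieve $\delta=O(\sigma^{m-T})$, and $\delta=O(\sigma^{m+1-T})$ if the $x_h$ are centered. Any weights with $\delta=O(\sigma^{m-T})$ are $O(\sigma^{-T})$.

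*Proof.* The weights solve the invertible Vandermonde system
$$\sum_ha_hx_h^j=\sigma^{-j}f_j,\qquad 0\le j<m.$$
Its right side is $O(\sigma^{-T})$ whenever $f_j=f_j^\star+O(\sigma^{m-T})$ for $j<m$. This proves the last claim.

Now choose $f_j=f_j^\star$ for $j<m$. For $j\ge m$ we have $|f_j|\le C\sigma^{-T}(\sigma\max_h|x_h|)^j$, so $\delta=O(\sigma^{m-T})$. In the centered case, let $\Pi=\prod_h(z-\sigma x_h)$. Then
$$0=\langle\Pi,f\rangle=f_m+\sum_{j<T}\Pi_jf_j^\star,$$
so $f_m=O(\sigma^{m+1-T})$. ∎

**Lemma B.2 (a crude lower bound).** Let $M=2^{H+1}/|f_T^\star|$. If $M\delta\le1$, then $\|a\|_1\ge M^{-1}(M\delta)^{-T/H}$.

*Proof.* Order the decays by decreasing modulus. Let $j\ge0$ be the largest index with $|\lambda_1\cdots\lambda_j|\ge M\delta$, and put $g=z^T\prod_{i\le j}(1-z/\lambda_i)$. Then $\|g\|\le2^H/(M\delta)$ and $(ug)_T=f_T^\star$. By (1),
$$\Big|\sum_{h>j}a_hg(\lambda_h)\Big|\ge|f_T^\star|/2 .$$
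Hence $j<H$, and $|\lambda_{j+1}|^H\le|\lambda_1\cdots\lambda_{j+1}|<M\delta$. The claim follows because $|g(\lambda_h)|\le2^H|\lambda_{j+1}|^T$ for $h>j$. ∎

**Proof of Theorem 3.1.** Let $H\le T$ and $\Pi=\prod_h(z-\lambda_h)$. Applying (1) to $z^j\Pi$ gives $(u\Pi)_i=O(\delta)$ for all $i\le T$. By Lemma D.1, $1=\Pi_H=O(\delta)$, so the loss is bounded below.

Let $H\ge T+1$. Lemma B.1 with $\sigma\asymp A^{-1/T}$ gives the upper bound. For the lower bound, take $k=\eta=1$ and start the flow at any point with $\mathcal L\le\ell_0$. Lemma C.4(ii) below, whose proof does not use Theorem 3.1, gives at time zero
$$\mathcal L\ge e^{-C_0}\|a\|_2^{-2(H+\nu-T)/T}.\qquad∎$$

## C Proofs in Section 4

Differentiating the loss gives
$$w_{h,i}\,\partial_{w_{h,i}}\mathcal L=a_hr(\lambda_h),\qquad|\partial_{p_h}\mathcal L|=\sqrt\eta\,\big|a_h\lambda_h^{1-\nu}r'(\lambda_h)\big|.\tag{2}$$
Since $\dot{\mathcal L}=-\|\dot\theta\|^2$, Cauchy–Schwarz gives
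$$\|\theta(t)-\theta(0)\|\le\sqrt{t\,\mathcal L(0)}.\tag{3}$$
We use the quantities
$$R=\|w\|,\qquad\kappa=\frac{R\,\|\nabla\mathcal L\|}{\mathcal L},\qquad\omega=-\frac{\langle w,\nabla_w\mathcal L\rangle}{\mathcal L},\qquad d_N=\frac{2k(N-T)}T .$$
Note that $|\omega|\le\kappa$ and $|a_h|\le R^k$. By Lemma B.2, $R\to\infty$ whenever $\mathcal L\to0$.

### C.1 Stability and the Early Phase

**Proof of Lemma 4.1.** We have $\dot\lambda_h=-\eta\lambda_h^{2-2\nu}a_hr'(\lambda_h)$. Define
$$\phi_\pm(x)=x\,\frac{1\pm x}{1\mp x},\qquad g_\pm(z)=\sum_h\frac{a_h\lambda_h}{(1\mp\lambda_h)(1-\lambda_hz)} .$$
Symmetrize the double sum $\sum_ha_h\phi_\pm(\lambda_h)f'(\lambda_h)$ using
$$\frac{1\pm x}{1\mp x}+\frac{1\pm y}{1\mp y}=\frac{2(1-xy)}{(1\mp x)(1\mp y)}.$$
The result is $\|g_\pm\|^2$. Therefore
$$-\sum_ha_h\phi_\pm(\lambda_h)r'(\lambda_h)=-\|g_\pm\|^2+\langle(1\pm z)f^{\star\prime},g_\pm\rangle\le\|f^{\star\prime}\|^2 .$$
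Let $\Xi$ be a primitive of $(\phi_++\phi_-)/x^{2-2\nu}$ on $\Lambda$. Then $\sum_h\Xi(\lambda_h)$ grows at most linearly in time, while $\Xi(x)\to+\infty$ as $|x|\to1$. On a bounded time interval, (3) bounds $\theta$ and hence bounds each $\Xi(\lambda_h)$ from below. So the trajectory stays in a compact subset of the domain. ∎

The next lemma uses the standard mirror-flow form of a product parameterization (see Woodworth et al., 2020).

**Lemma C.1.** Start from zero readout, with the decays trained or frozen, and let $a^\circ\in\mathbb R^H$. Then
$$\mathcal L(t)\le\sup_{t'\le t}\mathcal L\big(a^\circ,\lambda(t')\big)+\frac{\|a^\circ\|^2}{2t}.\tag{4}$$
Suppose also that $\ell\in(0,1]$, that $a^\circ$ is supported on channels with $|\lambda_h(0)|\le1/4$, and that
$$\mathcal L\big(a^\circ,\lambda(0)\big)\le\ell/4,\qquad\sqrt\eta\,\|f^\star\|\max\{\|a^\circ\|,\|a^\circ\|^2\}\le\ell/6 .$$
Then the loss reaches $\ell$.

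*Proof.* By (2), $w_{h,i}^2-w_{h,1}^2=1$ is conserved for $i\ge2$. So $a_h=w_{h,1}(1+w_{h,1}^2)^{(k-1)/2}$ determines the weights of channel $h$, and $\dot a_h=-\mu(a_h)r(\lambda_h)$ for a continuous function $\mu\ge1$. Put
$$D=\sum_h\int_{a_h^\circ}^{a_h}\frac{x-a_h^\circ}{\mu(x)}\,dx .$$
Then $D\ge0$ and $D(0)\le\|a^\circ\|^2/2$. Convexity of the loss in $a$ gives $\dot D\le\mathcal L(a^\circ,\lambda)-\mathcal L$. Integrating, and using that $\mathcal L$ decreases, proves (4).

The second claim is trivial if $a^\circ=0$. Otherwise let $t_1=\|a^\circ\|^2/\ell$. By (3), up to time $t_1$ the vector of decays moves by at most
$$\Delta=\|f^\star\|\|a^\circ\|\sqrt{\eta/(2\ell)}.$$
The hypotheses give $\Delta\le1/4$ and $\|a^\circ\|\Delta\le\sqrt\ell/8$. The map $\lambda\mapsto(1-\lambda z)^{-1}$ is $2$-Lipschitz from $[-\frac12,\frac12]$ to $\mathbb H$. So the error of $a^\circ$ stays below $\sqrt{\ell/2}+\sqrt\ell/4\le\sqrt\ell$, and (4) gives $\mathcal L(t_1)\le\ell$. ∎

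### C.2 The Structure of the Valley

A *valley sequence* is a sequence of parameters along which $\mathcal L\to0$ and $\kappa$ is bounded. We suppress the sequence index.

**Proposition C.2.** Every valley sequence has a subsequence and an integer $n\ge T+1$ with the following properties, where $N=n+\nu$ and $\epsilon=\delta^{1/(N-T)}$.

- **(a)** $\mathcal L\asymp R^{-d_N}$, and $n$ is at most the number of distinct decays.
- **(b)** $\omega\to d_N$.
- **(c)** $\epsilon^{-N}\bar r(\epsilon x)$ converges locally uniformly to a real polynomial $\hat r$ of degree $N$. It satisfies $|\hat r_N|=1$ and $\hat r_T=-N/(Tf_T^\star)$, and $\hat r_{T+1}=0$ if $\nu=1$.
- **(d)** The polynomial $x^{1-\nu}\hat r'(x)$ has $n$ distinct zeros. Each is the limit of $\lambda_h/\epsilon$ for a channel with $|a_h|\asymp R^k$.

*Proof.* We pass to subsequences freely. Let $\mathcal K=[0,\infty)$ if $\nu=0$, and $\mathcal K=\mathbb R$ if $\nu=1$.

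**Step I. Compactness.** Assume that each $\lambda_h$ and each $|a_h|/R^k$ converges. Call a channel *inner* if $\lambda_h\to0$, *boundary* if $|\lambda_h|\to1$, and *outer* otherwise. Call it *heavy* if $|a_h|\asymp R^k$, and *light* if $a_h=o(R^k)$.

We have $\|\nabla\mathcal L\|=O(\delta^2/R)$ and $\min_i|w_{h,i}|\le|a_h|^{1/k}$. So (2) gives $a_h\bar r(\lambda_h)=O(\delta|a_h|^{1/k}/R)$, and therefore
$$\bar r(\lambda_h)=O(\delta/R^k)\ \text{ for heavy }h,\qquad a_h\bar r(\lambda_h)=o(\delta)\ \text{ for light }h.\tag{5}$$
It also gives
$$a_h\lambda_h^{1-\nu}\bar r'(\lambda_h)=o(\delta)\quad\text{for all }h.\tag{6}$$
These are approximate forms of the interpolation conditions of Meier and Luenberger (1967).

Apply (1) to $z^j\bar r$ for $0\le j\le T$. The left side is $O(\delta)$, so Lemma D.1 gives $\bar r_i=O(\delta)$ for $i\le T$. Next apply (1) to $z\bar r'$. By (6), $\sum_jj\bar r_j^2=O(1)$. Hence we may assume $\bar r\to\bar r_\infty$ in $\mathbb H$, with $\|\bar r_\infty\|=1$. The convergence is also locally uniform in the unit disc. Let $N\ge T+1$ be the order of the zero of $\bar r_\infty$ at $0$, and let $n=N-\nu$.

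**Step II. Polynomials that nearly vanish at the decays.**

*Claim.* Let $s\to0$, and let $G$ be monic of fixed degree $m$ with all roots in $\mathcal K\cap[-s,s]$. Let $W\to W_\infty$ in $\mathbb H$, with $W_\infty(0)\ne0$. Suppose that
$$\sum_h\big|a_hG(\lambda_h)W(\lambda_h)\big|\,(s+|\lambda_h|)^{1+\nu}=o(\delta).\tag{7}$$
Then $\langle z^jW_\infty,\bar r_\infty\rangle=0$ for all $j\ge m+1+\nu$.

To prove this, apply (1) to $z^jGW$:
$$(uWG)_{T-j}=\sum_ha_h\lambda_h^jG(\lambda_h)W(\lambda_h)-\delta\langle z^jGW,\bar r\rangle.\tag{8}$$
Let $i_0=T-1-\nu$. By (7), (8) and Lemma D.1,
$$G_i=O(\delta)\quad(i\le i_0),\qquad s^{i-i_0}G_i=o(\delta)\quad(i_0<i\le T).$$
Since $G_m=1$, we have $m>i_0$. Lemma D.3 now improves the first estimate to $G_i=o(\delta)$ for $i\le i_0$. For $j\ge1+\nu$, both the left side and the sum in (8) are then $o(\delta)$. So $\langle z^jGW,\bar r\rangle\to0$, which proves the claim.

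**Step III. The limiting residual is a monomial.** By Lemma D.2, exactly $n$ zeros $\zeta_1,\dots,\zeta_n$ of $z^{1-\nu}\bar r'$ tend to $0$. Let $\zeta_l^\flat$ be the point of $\mathcal K$ nearest to $\zeta_l$, and define the real polynomials
$$P=\prod_l(z-\zeta_l),\qquad P^\flat=\prod_l(z-\zeta_l^\flat).$$
Since $\mathcal K$ is convex, $|x-\zeta_l^\flat|\le|x-\zeta_l|$ for every $x\in\mathcal K$.

Let $\mathcal C$ be the set of limits of outer decays at which $\bar r_\infty$ vanishes, and let $N_c$ be the order of the zero at $c\in\mathcal C$. Let $P^{[c]}$ be the monic polynomial whose roots are the $N_c-1$ zeros of $\bar r'$ tending to $c$. Put
$$B(z)=\prod_{h\text{ boundary}}\operatorname{sgn}(\lambda_h)\frac{\lambda_h-z}{1-\lambda_hz},\qquad W=B\prod_{c\in\mathcal C}P^{[c]} .$$
Then $|B|\le1$ on the disc and $\|B-1\|^2=2-2B(0)\to0$. So $W_\infty=\prod_c(z-c)^{N_c-1}$.

For every channel we have
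$$a_hP(\lambda_h)W(\lambda_h)=o(\delta).\tag{9}$$
There are three cases.

- For a boundary channel, $B(\lambda_h)=0$.
- If $\lambda_h$ tends to $0$ or to a point of $\mathcal C$, use (6) and Lemma D.2.
- Otherwise $\bar r(\lambda_h)$ has a nonzero limit. By (5), the channel is light and $a_h=o(\delta)$.

Thus the claim applies to $G=P^\flat$, and $\bar r_\infty$ is orthogonal to $z^{N+1}W_\infty\mathbb H$. If some $c\in\mathcal C$ existed, this space would contain
$$g=\frac{z\,\bar r_\infty}{(z-c)(1-cz)}.$$
On the unit circle $g=\bar r_\infty/|1-cz|^2$, so $\langle g,\bar r_\infty\rangle>0$ by Parseval's identity. This is a contradiction.

Hence $\mathcal C=\emptyset$, $W=B$, and $\bar r_\infty=\varsigma z^N$ with $\varsigma=\pm1$. All outer channels have $a_h=o(\delta)$. The claim now yields:

> **(∗)** No $G$ as in Step II, of degree less than $n$, satisfies $a_hG(\lambda_h)(s+|\lambda_h|)^{1+\nu}=o(\delta)$ for all inner $h$.

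Taking the distinct inner decays as the roots of $G$ shows that there are at least $n$ of them.

Next apply (1) to $z^jPB$ and use (9). Since $\langle z^jPB,\bar r\rangle\to\varsigma\,\mathbb I\{j=\nu\}$, Lemma D.1 gives
$$P_i=o(\delta)\ \ (i<T-\nu),\qquad P_{T-\nu}\sim-\varsigma\delta/f_T^\star,\qquad P_T=O(\delta).\tag{10}$$
As $P$ is monic of degree $n$, it follows that $n\ge T+1$.

**Step IV. There is only one scale.** Let $s$ be the largest modulus of the $N$ zeros of $\bar r$ that tend to $0$. We have $s>0$ eventually, since $s=0$ gives $P=z^n$, contrary to (10).

By Lemma D.2 we may assume $s^{-N}\bar r(sx)\to Q(x)$, where $Q$ has degree $N$ and a root of modulus $1$. The points $\zeta_l/s$ converge to the zeros of $x^{1-\nu}Q'$. Thus $\zeta_l=O(s)$, and (10) gives
$$\delta=O(s^{N-T}).\tag{11}$$

We show that $x^{1-\nu}Q'$ has a zero $\xi_0$ with $Q(\xi_0)\ne0$. If $Q$ has at least two distinct roots, they account for at most $N-2$ zeros of $Q'$, and we take a remaining one. Otherwise $Q=\varsigma(x-x_0)^N$ with $x_0\ne0$. For $\nu=0$ we then take $\xi_0=0$. For $\nu=1$ this case gives $|P_T|\asymp s^{N-1-T}$, which contradicts (10) and (11).

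Let $\epsilon_0=(\delta/R^k)^{1/N}$, and suppose that $s/\epsilon_0\to\infty$. Label the zeros so that $\zeta_1/s\to\xi_0$, and let $G=P^\flat/(z-\zeta_1^\flat)$. Consider an inner channel, and assume that $\lambda_h/s$ converges in $[-\infty,\infty]$.

- If the limit differs from $\xi_0$, then $s+|\lambda_h|=O(|\lambda_h-\zeta_1|)$. So $|G(\lambda_h)|(s+|\lambda_h|)=O(|P(\lambda_h)|)$, and $a_hP(\lambda_h)=o(\delta)$ by (9).
- If the limit is $\xi_0$, then $|\bar r(\lambda_h)|\asymp s^N\gg\delta/R^k$. By (5), the channel is light and $a_hs^N=o(\delta)$. Also $|G(\lambda_h)|(s+|\lambda_h|)^{1+\nu}=O(s^N)$.

Thus $G$ contradicts (∗), applied with a constant multiple of $s$. We conclude that $s=O(\epsilon_0)$.

For a non-boundary channel with $|\lambda_h|\ge2s$, Lemma D.2 gives $|\bar r(\lambda_h)|\asymp|\lambda_h|^N$. So for non-boundary channels, (5) and $R^k\epsilon_0^N=\delta$ imply
$$\lambda_h=O(\epsilon_0)\ \text{ if heavy},\qquad a_h(\epsilon_0+|\lambda_h|)^N=o(\delta)\ \text{ if light}.\tag{12}$$
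Apply (1) to $z^TB$. By (12), $f_T^\star+o(1)=O(R^k\epsilon_0^T)$, that is, $\epsilon_0^{N-T}=O(\delta)$. Together with (11), this gives
$$s\asymp\epsilon_0\asymp\epsilon,\qquad R^k\asymp\epsilon^{-T}.$$
This proves (a).

**Step V. The limiting profile.** The convergence in (c) follows from $s\asymp\epsilon$. Moreover, $\bar r_i=O(\epsilon^{N-i})=o(\delta)$ for $i<T$.

By Lemma D.2, $z^{1-\nu}\bar r'=PE$ with $E\to\varsigma N$. So (10) gives $T\bar r_T\sim-N\delta/f_T^\star$, and $\bar r_{T+1}=O(\delta)$ if $\nu=1$. This proves (c). By (2) and (1),
$$\omega=-\frac{2k}{\delta}\sum_ha_h\bar r(\lambda_h)=-2k\Big(\frac{(u\bar r)_T}{\delta}+1\Big)\to2k\Big(\frac NT-1\Big),$$
which is (b).

Let $\mathcal X$ be the set of limits of $\lambda_h/\epsilon$ over heavy inner channels. By (6), its elements are zeros of $x^{1-\nu}\hat r'$. Suppose $|\mathcal X|<n$, and take
$$G=z^{\,n-1-|\mathcal X|}\prod_{x\in\mathcal X}(z-\epsilon x).$$
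For heavy inner channels, $a_hG(\lambda_h)\epsilon^{1+\nu}=o(\epsilon^{N-T})=o(\delta)$. Light inner channels are covered by (12). This contradicts (∗), so $|\mathcal X|=n$, which proves (d). ∎

### C.3 Proof of Theorem 4.2

**Lemma C.3.** There is $\ell_\star\in(0,1]$, independent of $\eta$, and $c>0$ such that $\|\nabla\mathcal L\|\ge c\mathcal L/(1+R)$ whenever $\mathcal L\le\ell_\star$. For $f^\star=z^T$ one may take $\ell_\star=1/(8(T+1)^2)$.

*Proof.* Take $\eta=1$. Since $d_N\ge2/T$, Proposition C.2(b) rules out a sequence with $\mathcal L\to0$ and $\kappa<1/T$. This gives $\ell_\star$. At a given $(w,\lambda)$, changing $\eta$ reduces $\|\nabla\mathcal L\|$ by at most a constant factor.

Now let $f^\star=z^T$. By (2),
$$\Gamma:=\sum_h\big(|a_hr(\lambda_h)|+|a_h\lambda_hr'(\lambda_h)|\big)\le\big(R+\sqrt{H/\eta}\big)\|\nabla\mathcal L\| .$$
Applying (1) to $z^jr$ gives $|r_i|\le\Gamma+\delta^2$ for $i\le T$. Applying it to $zr'-Tr$ gives $\sum_i(i-T)r_i^2\le T\Gamma$. Therefore
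$$\delta^2\le\sum_i(i-T)r_i^2+\sum_{i\le T}(T-i+1)r_i^2\le T\Gamma+\tfrac34(T+1)^2(\Gamma+\delta^2)^2 .$$
If $\delta^2\le1/(4(T+1)^2)$ and $\Gamma\le\delta^2/(2T)$, the right side is at most $(\frac12+\frac{27}{64})\delta^2<\delta^2$. Hence $\Gamma>\mathcal L/T$ whenever $\mathcal L\le\ell_\star$. ∎

*Proof of part 1.* Once $\mathcal L\le\ell_\star$, Lemma C.3 and (3) give $\frac{d}{dt}\mathcal L^{-1}\ge c'/(1+t)$. So $\mathcal L\to0$.

*Proof of part 2.* Let $\gamma=1/(16(T+1)^3)$, and let $I_j=(2j\gamma,(2j+1)\gamma)$ for $0\le j\le T$. By the Chernoff bound, with probability at least $1-(T+1)e^{-\gamma H/16}$, each $I_j$ contains at least $\gamma H/4$ initial decays.

Pick one decay $\lambda_{(j)}$ from each $I_j$. The weights $\prod_{i\ne j}(\lambda_{(j)}-\lambda_{(i)})^{-1}$ have modulus at most $\gamma^{-T}$ and produce the kernel $z^T/\prod_j(1-\lambda_{(j)}z)$. Its error is at most
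$$\prod_j(1-\lambda_{(j)})^{-1}-1\le2\sum_j\lambda_{(j)}\le\frac1{4(T+1)} .$$
Let $a^\circ$ be the average of these weight vectors over $\lceil\gamma H/4\rceil$ disjoint choices. By convexity its loss is at most $\ell_\star/4$. Since $H\ge\gamma^{-2T-4}$,
$$\|a^\circ\|^2\le\frac{4(T+1)}{\gamma^{2T+1}H}\le4(T+1)\gamma^3\le(\ell_\star/6)^2 .$$
Lemma C.1 and part 1 complete the proof.

*Proof of part 3.* For small $\sigma$, Lemma B.1 gives $a^\circ$ with loss at most $\ell_\star/4$. Lemma C.1 then applies for all sufficiently small $\eta$, and part 1 finishes the proof. ∎

### C.4 Proof of Theorem 4.3

Along a trajectory with $\mathcal L\to0$ the gradient never vanishes, so we may use $y=\log(1/\mathcal L)$ as time. For $T+1+\nu\le N\le H+\nu$, define
$$\Psi_N=y-d_N\log R .$$
Direct computation gives
$$\frac{d\log R}{dy}=\frac\omega{\kappa^2},\qquad\frac{dt}{dy}=\frac{R^2}{\kappa^2\mathcal L}.\tag{13}$$
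Set $K=4kH/T$, so that $K\ge2d_N$ for every such $N$.

**Lemma C.4 (trapping).** There are $\ell_0,C_0>0$ such that every trajectory with $\mathcal L(0)\le\ell_0$ satisfies $\mathcal L\to0$ and has an index $N$ with these properties:

- **(i)** $\kappa\le K$ at arbitrarily large times.
- **(ii)** $\Psi_{N'}\le C_0$ at all times, for every $N'\ge N$.
- **(iii)** $\Psi_N\ge-C_0-1$ at all large times.

*Proof.* There are $\ell_0\le\ell_\star$ and $C_0$ such that every point with $\mathcal L\le\ell_0$ and $\kappa\le K$ lies in one of the strips $\{|\Psi_N|\le C_0\}$. Otherwise some valley sequence would have $\min_N|\Psi_N|\to\infty$, contrary to Proposition C.2(a). Decreasing $\ell_0$, we also have
$$\Psi_N-\Psi_{N+1}=(2k/T)\log R\ge2C_0+2 .$$
Outside all strips, $\kappa>K$. There (13) gives $|d\log R/dy|\le1/K$, and hence $d\Psi_N/dy\ge1/2$ for every $N$.

By Theorem 4.2, $y\to\infty$. By Lemma B.2, $\log R\ge2y/K-O(1)$. So $\kappa>K$ cannot hold at all large times, which proves (i). In particular, the trajectory visits the strips at arbitrarily large times.

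Let $N$ be the largest index for which $\Psi_N\ge-C_0-1$ at some time. A point with $\Psi_N=-C_0-1$ lies outside all strips, so $\Psi_N$ increases there. This proves (iii).

For $N'>N$, (ii) holds by the choice of $N$. If $\Psi_N>C_0$ at some time, the trajectory is outside all strips for as long as this holds. Then $\Psi_N$ keeps increasing and no strip is visited again, a contradiction. This proves (ii). ∎

Now take a trajectory with $\mathcal L\to0$, and shift time so that Lemma C.4 applies. Write $\Psi=\Psi_N$ and $d=d_N$, so that $\alpha=d/(d+2)$. Since $\Psi$ is bounded, $\mathcal L\asymp R^{-d}$. In particular, Proposition C.2 assigns this same $N$ to every valley sequence on the trajectory.

Any sequence of times tending to infinity has a subsequence with $\kappa\to\infty$ or with $\kappa$ bounded. In the second case Proposition C.2(b) applies. With (13), this gives
$$\liminf\kappa\ge d,\qquad\frac{d\Psi}{dy}=1-\frac{d^2}{\kappa^2}+o(1),\qquad\frac{dt}{dy}=\frac{e^{y/\alpha}\,e^{-2\Psi/d}}{\kappa^2}.\tag{14}$$
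The first and third relations give $t=O(e^{y/\alpha})$.

For the reverse bound, let $Y=2C_0+3$. Integrating the second relation gives $\int_{y-Y}^yd^2\kappa^{-2}\ge1$ for large $y$. Hence $t=\Omega(e^{y/\alpha})$. Therefore $\mathcal L\asymp t^{-\alpha}$ and $R^2\asymp t^{2\alpha/d}=t^{1-\alpha}$. ∎

### C.5 Proof of Theorem 4.4

**Step I. The Chebyshev profile.** Consider times tending to infinity along which $\kappa\to d$ and $\Psi\to\psi$, and apply Proposition C.2. Since $\omega\to d$ as well,
$$\nabla_w\mathcal L=-\frac{d\,\mathcal L}{R^2}\big(w+o(R)\big).$$
For $k=2$, the gradient in the two weights $w_h$ of channel $h$ has norm $|r(\lambda_h)|\,\|w_h\|$. Heavy channels have $\|w_h\|\asymp R$, so they all satisfy $|r(\lambda_h)|\sim d\,\mathcal L/R^2$. By part (d), at all $n$ zeros of $x^{1-\nu}\hat r'$ we get
$$|\hat r|=\beta:=\lim\frac d{2R^2\epsilon^T}=\frac d2\Big(\frac{e^\psi}2\Big)^{2/d}.\tag{15}$$

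The zeros of $\hat r'$ are simple, and each is a double zero of $\beta^2-\hat r^2$. Hence
$$N^2(\beta^2-\hat r^2)=q\,\hat r'^2$$
for a real quadratic $q$ with leading coefficient $-1$. Between two adjacent zeros of $x^{1-\nu}\hat r'$, the polynomial $\hat r$ is strictly monotone, so it passes from $\pm\beta$ to $\mp\beta$. Thus $q$ is positive somewhere, and $q=\rho^2-(x+\rho\xi)^2$ for some $\rho>0$ and real $\xi$.

Differentiating gives Chebyshev's equation $q\hat r''+\frac12q'\hat r'+N^2\hat r=0$. Its polynomial solutions form a one-dimensional space, and $|\hat r|=\beta$ at the roots of $q$. Therefore
$$\hat r(x)=\pm\beta\,\mathsf C_N(\xi+x/\rho).$$

If $\nu=0$, then $|\hat r(0)|=\beta$ and $\hat r'(0)\ne0$, so $q(0)=0$. The zeros of $\hat r'$ are positive, which forces $\xi=-1$. If $\nu=1$, part (c) gives $\mathsf C_N^{(T+1)}(\xi)=0$. In both cases, part (c) also gives
$$2^{N-1}\beta=\rho^N,\qquad\frac{\beta\,|\mathsf C_N^{(T)}(\xi)|}{T!\,\rho^T}=\frac N{T|f_T^\star|}.$$
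These equations yield the stated $\rho$, and part (d) yields the stated limits of the decays. There are finitely many choices of $\xi$. By (15), $\psi$ therefore belongs to a finite set $\mathcal S$.

**Step II. Convergence of $\Psi$.** Suppose $\liminf\Psi<\limsup\Psi$, and choose $\psi\notin\mathcal S$ strictly between them. There are arbitrarily late times with $\Psi=\psi$ and $d\Psi/dy\le0$. By (14), $\kappa\to d$ along these times, which contradicts Step I.

So $\Psi$ converges. Some sequence of times then has $d\Psi/dy\to0$, and hence $\kappa\to d$. Step I applied to this sequence identifies the limit.

**Step III. The constant.** By (14),
$$t=\frac1{d^2}\int e^{y/\alpha}e^{-2\Psi/d}\Big(1-\frac{d\Psi}{dy}+o(1)\Big)\,dy .$$
Since $\Psi$ converges, integration by parts shows that the term containing $d\Psi/dy$ is $o(e^{y/\alpha})$. Using (15) and $\mathcal L=\frac12\epsilon^{2(N-T)}$, we obtain
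$$t\sim\frac{R^2}{d(d+2)\,\mathcal L}\sim\frac{\epsilon^{-(2N-T)}}{(d+2)\beta}.$$
Substituting $d+2=2(2N-T)/T$ and $\beta=2^{1-N}\rho^N$ gives the theorem. ∎

### C.6 Proof of Theorem 4.5

Channels with the same initial decay remain identical, by uniqueness of solutions. Take the weights from Lemma B.1 and share each equally among the corresponding channels. By (4), at the end of Stage I,
$$\mathcal L=O\big(\sigma^{2(m+\nu-T)}\big).$$
The last claim of Lemma B.1 gives $a_h=O(\sigma^{-T})$ at that time. The conservation law in the proof of Lemma C.1 then gives $R^k=O(\sigma^{-T})$.

Thus $\Psi_{m+\nu}$ is bounded below as $\sigma\to0$, while $R\to\infty$. Consequently $\Psi_N\to\infty$ for every $N<m+\nu$. For small $\sigma$, Lemma C.4 applies to Stage II, and its part (ii) forces $n\ge m$. There are at most $m$ distinct decays at all times, so part (i) and Proposition C.2(a) give $n\le m$. ∎

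## D Useful Lemmas

**Lemma D.1 (division of series).** Suppose $V_0,\dots,V_T$ are bounded and $V_0$ is bounded away from zero. For $i\le T$, the coefficient $g_i$ equals $(Vg)_i/V_0$ plus a linear combination of $(Vg)_0,\dots,(Vg)_{i-1}$ with bounded coefficients.

*Proof.* Multiply $Vg$ by the formal series $1/V$. ∎

**Lemma D.2 (Hurwitz's theorem).** Let holomorphic functions $F$ converge locally uniformly on the disc to $F_\infty$, which has a zero of finite order $m\ge0$ at $c$. Then exactly $m$ zeros of $F$ tend to $c$. If $Z$ is the monic polynomial with these zeros, then $F/Z\to F_\infty/(z-c)^m$ locally uniformly.

*Proof.* The first statement is Hurwitz's theorem. The quotients converge away from $c$, and the maximum principle extends the convergence across $c$. ∎

**Lemma D.3 (a consequence of Laguerre's inequality).** Let $G$ have degree $m$, with all roots in $[0,s]$ if $\nu=0$, or in $[-s,s]$ if $\nu=1$. For $0\le i<m$,
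$$|G_i|\le(i+1)s\,|G_{i+1}|+\nu(i+1)(i+2)s^2\,|G_{i+2}| .$$

*Proof.* By Rolle's theorem, the nonconstant polynomial $U=G^{(i)}$ has all its roots $v_l$ in the same interval. If $U(0)=0$, there is nothing to prove. Otherwise, for $\nu=0$,
$$|U'(0)/U(0)|=\sum_lv_l^{-1}\ge1/s.$$
For $\nu=1$,
$$U'(0)^2-U(0)U''(0)=U(0)^2\sum_lv_l^{-2}\ge U(0)^2/s^2,$$
which implies $|U(0)|\le s|U'(0)|+s^2|U''(0)|$. Dividing by $i!$ gives the claim. ∎
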